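# Reversals of Direct Causes and Effects in Local Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a causal discovery algorithm must change its verdict on a neighbor of the target, from direct cause to direct effect or back, as the sample grows. The best earlier lower bound is linear in the number $n$ of variables. We show that for $n\ge 8$ the optimal worst-case number of reversals is exactly $\lfloor (n-3)(n+2)/4\rfloor$. We then ask how much stability is gained by knowing the target's Markov blanket and every independence relation within it. The answer is a dichotomy with a simple graphical criterion: either this knowledge excludes one of the two verdicts, or the optimal number of reversals is $n^2/8+O(n)$. For Gaussian data, the latter bound holds even when the joint distribution of the target and its blanket is known exactly. The lower bounds apply to every consistent algorithm, and we construct one that attains them.

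## 1 Introduction

Local causal discovery seeks the direct causes and effects of one target without learning the whole network. The Causal Markov Blanket (CMB) algorithm of Gao and Ji [5] first finds the target's blanket and runs tests inside it. This can leave a pair of neighbors about which it knows only that they are not both parents. CMB then searches outside the blanket for a V-structure that settles the pair. MB-by-MB [18] and LDECC [7] also use distant V-structures. Recent work has improved the efficiency of local [13] and global [4] discovery, measured by the number of independence tests.

A separate literature concerns the stability of causal conclusions. Under faithfulness alone, causal discovery cannot be uniformly consistent [12]. Schulte, Luo and Greiner [14] showed that learning an entire equivalence class takes $\binom n2$ changes of mind in the worst case. Closest to our work, Kelly and Mayo-Wilson [8] showed that any consistent method can be forced to reverse a single edge repeatedly. Their construction spends a fresh isolated variable on each reversal, so it gives at most $n$ reversals, and it does not hold the blanket fixed. To our knowledge, the gap between these linear and quadratic bounds has remained open.

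Gao and Ji attribute much of the error of CMB to mistakes in blanket discovery that carry into later steps. Suppose instead that the first step is perfect. How often can the verdict of the outside search still be overturned? We prove three results.

- With no side information, the optimal number of reversals is $\lfloor (n-3)(n+2)/4\rfloor$ for $n\ge8$ (Theorem 1).
- With the blanket and its independence relations known, it is either $0$ or $n^2/8+O(n)$. The second case occurs exactly for neighbors in an unresolved pair of the kind described above (Theorem 2).
- These graphical counts are the optimal counts for learners that see samples (Theorems 3 and 4).

Our proofs do not depend on the correctness of any particular discovery algorithm.

## 2 Backgrounds

We assume causal sufficiency, the Markov and faithfulness conditions, and no selection bias. We write $Pa$ for parents, $An$ for ancestors including the node itself, and $Fa(W)=Pa(W)\cup\{W\}$. The Markov blanket $\mathbf{MB}_T$ consists of the parents, children and spouses of $T$. These are the nodes d-connected to $T$ given all other nodes.

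DAGs are *equivalent* if they have the same d-separations, that is, the same skeleton and V-structures [17]. An edge is *compelled* if it appears in every equivalent DAG, and *reversible* otherwise. Fix a target $T$ and another node $X$. Following the labels of [5], the *identity* of $X$ in a DAG is 1 if $X\to T$ is compelled, 2 if $T\to X$ is compelled, 3 if their edge is reversible, and 0 if there is no edge.

Write $G\le H$ if every d-separation of $H$ holds in $G$. A DAG is *perfect* if it has no V-structure. A set of nodes is a *block* if all its members have the same parents outside the set. We use three standard facts.

**F1** [3]. $G\le H$ if and only if $H$ can be reached from $G$, through DAGs, by adding edges and reversing covered edges. An edge $u\to v$ is covered if $Pa(v)=Fa(u)$, and reversing it gives an equivalent DAG.

**F2** [9, 16]. In a perfect DAG, d-separation is separation in the skeleton. Any ordered clique begins a topological order of some equivalent perfect DAG.

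**F3** [1]. Each connected component formed by the reversible edges is a block and induces a perfect DAG.

A chain $G_0\le\dots\le G_r$ is *alternating* if the identity of $X$ alternates between 1 and 2 along it. The *reversal number* $\rho(\mathcal G)$ of a class of DAGs is the largest $r$ for which $\mathcal G$ contains such a chain, or 0 if there is none. Section 4 gives its statistical meaning.

The *view* of a DAG is the set $\mathbf M=\mathbf{MB}_T\cup\{T\}$ together with all d-separations that involve only nodes of $\mathbf M$. If $G\le H\le G'$ and $G,G'$ have the same view, then $H$ has it too.

Views are described by ancestral graphs, as in [19]. The maximal ancestral graph (MAG) of $G$ over $\mathbf M$ joins two nodes when no subset of $\mathbf M$ separates them. An edge has a tail at an endpoint that is an ancestor of the other endpoint, and an arrowhead otherwise. Replacing each bidirected edge of a MAG by a new common parent gives a DAG with the same separations over $\mathbf M$ [11].

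The partial ancestral graph (PAG) of the view shows the marks shared by all equivalent MAGs, including all unshielded colliders, and has circles elsewhere. Its edges are →, ↔, ∘→ and ∘–∘. With ∗ denoting any mark, Zhang [20] proved the following.

**F4.** If $A$ ∗→ $W$ ∘–∗ $Z$, then $A$ ∗→ $Z$. If moreover $A\to W$, then the edge between $A$ and $Z$ is not bidirected.

**F5.** The ∘–∘ edges can be oriented as a perfect DAG. Doing so, and turning every ∘→ into →, gives a MAG with the same separations.

## 3 Reversals of Direct Causes and Effects

The argument has three steps: 1) force and release an orientation using two edges, 2) schedule this operation so that it uses all available edges, and 3) determine what remains possible when the view is fixed. The following lemma lets us work inside a block.

**Lemma 1.** *Let $\mathbf K$ be a block of a DAG $D$, and let $D\langle H\rangle$ result from replacing the edges inside $\mathbf K$ by a DAG $H$. Then $D\langle H\rangle$ is a DAG, and $H\le H'$ implies $D\langle H\rangle\le D\langle H'\rangle$. An edge of $H$ is compelled in $H$ if and only if it is compelled in $D\langle H\rangle$.*

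*Proof.* A directed path that leaves $\mathbf K$ cannot return. Its last node before returning would be a parent of the node it left from, giving a cycle in $D$. Covered edges of $H$ are covered in $D\langle H\rangle$, so F1 gives the order claim and shows that reversible edges stay reversible. Compelled edges stay compelled because equivalent DAGs have equivalent induced subgraphs. □

**Step 1: Force and release an orientation.**

**Lemma 2. The Switch.** *Let $D$ be perfect. Suppose that distinct nodes $a,b$ have the same parent set $\mathbf S$, and that $a\in Pa(c)\subseteq\mathbf S\cup\{a\}$. Add $b\to c$ to obtain $H$, and then add $a\to b$ to obtain $D'$. Then $D'$ is a perfect DAG, $D\le H\le D'$, and every edge at $c$ is compelled in $H$.*

*Proof.* The proper ancestors of $b$ are proper ancestors of $a$ and $c$, so no cycle arises. In $D'$ the parents of $b$ and $c$ lie in the clique $\mathbf S\cup\{a,b\}$, so $D'$ is perfect.

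Every DAG equivalent to $H$ contains the V-structure $a\to c\leftarrow b$. Since $\mathbf S$ separates $a$ from $b$, no node of $\mathbf S$ is a child of $c$ in such a DAG. Finally, a child of $c$ in $D$ is not adjacent to $b$, because $D$ has no cycle and no V-structure. Reversing its edge would therefore create a V-structure with $b$. □

We call this a *switch on $(a,b,c)$* with *pivot* $c$. By acyclicity, it compels every edge from a parent of the pivot to a child of the pivot.

**Step 2: Use every edge.** Number the nodes $0,\dots,n-1$ with $\{0,1\}=\{X,T\}$. Starting from the single edge between $X$ and $T$, we grow a complete graph on an initial segment, called the *core*. Between switches we keep a perfect DAG in which the core comes first. Node $j$ joins the core once it is adjacent to $0,\dots,j-1$.

Each node $j\ge2$ works for one of two *sides*. Its switches compel $U\to W$, where $(U,W)=(X,T)$ on one side and $(U,W)=(T,X)$ on the other. There are two moves.

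*Single move.* Let $b$ be outside the core, with parent set $\mathbf S$ inside the core. Let $a,c$ be further core nodes with $U\in\mathbf S\cup\{a\}$ and $W\notin\mathbf S\cup\{a\}$. Reorder the core to begin with $\mathbf S,a,c$, and switch on $(a,b,c)$. Then $U$ is a parent of the pivot and $W$ is the pivot or its child, so $U\to W$ is compelled. With the core first again, $Pa(b)=\mathbf S\cup\{a,c\}$. We say that $b$ *takes* $a$ and $c$.

*Pair move $[b,b']$.* Single moves cannot complete an odd-numbered node, so we treat two such nodes together. Let $b<b'$ be isolated, and let node 2 be in the core. Perform three switches, during which all other nodes outside the core keep their parents.

1. Node $b'$ takes $U$ and $2$.
2. Reorient in the order $b',U,2$, followed by the rest of the core. Switch on $(b',b,U)$.
3. For a core node $c\notin\{U,2\}$, reorient in the order $U,b',b,2,c$, followed by the rest of the core. Switch on $(2,b,c)$.

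In the second switch the pivot is $U$, and $W$ is its child. In the third, nodes $2$ and $b$ both have parents $\{U,b'\}$ and the pivot has parents $\{U,2\}$. Thus all three switches compel $U\to W$.

With the core first, $Pa(b)=\{U,b'\}$ after the second switch. After the third, $Pa(b)=\{U,2,c\}$ and $Pa(b')=\{U,2,b\}$. These sets are cliques, so the other side can act between the switches.

**Lemma 3.** *For $n\ge8$ there is a sequence of $\lfloor(\binom n2-1)/2\rfloor$ switches that alternates between the sides.*

*Proof.* Node $j$ acquires its missing neighbors in the order $U,2,3,\dots,j-1,W$. In a pair move this means $c=W$ if $b=3$, and $c=3$ otherwise. A schedule therefore only needs to name the nodes that move. It is valid if each node is in the core when it is taken, and the larger node of a pair resumes only after the smaller has joined.

The first side switches at times $1,3,5,\dots$ and the second at times $2,4,6,\dots$. At time 0, node 2 takes $U$ and $W$ for the second side. Table 1 continues from there. A pair move occupies three turns of its side. A star means that, after its switch, the node also receives the edge from $W$ without a switch.

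**Table 1: Initial schedules**

| Core size | First side | Second side | Times at which nodes 3, 4, … join |
|---|---|---|---|
| 4 | 3* | none | 1 |
| 5 | 4, 4 | 3* | 2, 3 |
| 10 | [3,9], 4, 4, 6, 6, 6, 9, 9, 9 | [5,7], 8, 5, 8, 7, 7, 8, 8 | 5, 9, 10, 15, 16, 20, 21 |
| 11 | [3,9], 6, 8, 6, 6, 8, 8, 8, 9, 9, 9 | [5,7], 4, 4, 5, 7, 7, 10, 10, 10, 10, 10 | 5, 10, 12, 13, 16, 19, 25, 26 |

We next extend a core of size $k\ge4$ to size $k+4$. Restart the clock, and let the first side be the one whose turn it is. It receives nodes $k+1$ and $k+3$, which need $k+2$ switches in total. The second side receives $k$ and $k+2$, which need $k+1$ switches.

The side with the odd nodes opens with their pair move. If $k$ is odd, the first side opens with two single moves of node $k+3$, which is possible since $k\ge5$. Each side then completes its smaller node, followed by its larger node.

The four nodes join at times $k,\,k+3,\,2k+2,\,2k+3$ if $k$ is even, and at times $k+3,\,k+4,\,2k+2,\,2k+3$ if $k$ is odd. Both lists are increasing, so node $j-1$ is available when node $j$ makes its last move. Every other move uses only the old core, or nodes that joined no later than the smaller node of the moving side. Hence the schedule is valid.

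Sizes 4, 5, 10 and 11 now yield every $n\ge8$. Apart from the initial edge and at most one starred edge, every edge is added by a switch, two per switch. □

**Theorem 1. The Reversal Number.** *For $n\ge8$, the class of all DAGs on $n$ nodes has $\rho=\lfloor (n-3)(n+2)/4\rfloor$.*

*Proof.* The middle DAGs of the switches in Lemma 3 form an alternating chain. Hence $\rho\ge\lfloor(\binom n2-3)/2\rfloor$, which is the stated value.

Conversely, refine an alternating chain $G_0\le\dots\le G_r$ by F1. The identity changes only when an edge is added, and an addition keeps the direction of the edge between $X$ and $T$. Each change is therefore a *cause step*, between identities 1 and 3, or an *effect step*, between 2 and 3. Every reversal needs one step of each kind. Also, $G_0$ has at least two edges and $G_r$ is not complete. Thus $2+2r\le\binom n2-1$. □

Include the empty DAG and the perfect DAGs in the chain of Lemma 3. The identity of $X$ then changes at least $\binom n2-1$ times. One entry of a local algorithm's output can thus be forced to change within one of the $\binom n2$ changes needed for the entire network [14].

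**Step 3: Hold the view fixed.** Fix a view and let $m=|\mathbf M|$. In its PAG, let $\mathbf O$ consist of $T$ and the nodes joined to it by ∘–∘ paths. Let $\mathbf\Pi$ consist of the nodes that have an edge with an arrowhead at some node of $\mathbf O$.

**Lemma 4.** *Let $G$ be any DAG with this view.*

*(a) $T$ has the same neighbors in $G$ and in the PAG. If $W$ is $T$ or a child of $T$, the MAG edges with an arrowhead at $W$ are exactly the edges of $G$ into $W$.*

*(b) All PAG edges inside $\mathbf O$ are ∘–∘. Every node of $\mathbf\Pi$ has an edge → or ∘→ into every node of $\mathbf O$.*

*Proof.* (a) Suppose $Z\in\mathbf M$ is not adjacent to $T$ in $G$. In the moral graph of $An(T)\cup An(Z)$, the neighbors of $T$ lie in $\mathbf{MB}_T\setminus\{Z\}$, and they separate $T$ from $Z$. For the second claim, $Pa(W)\subseteq\mathbf M$ separates $W$ from its other nondescendants.

(b) By F4, an arrowhead from $A$ propagates along ∘–∘ edges to all of $\mathbf O$, and so $A\notin\mathbf O$. It remains to exclude bidirected edges. Suppose $A\leftrightarrow W$ ∘–∘ $Z$. The second part of F4 excludes $A\to Z$. The first part excludes $A$ ∘→ $Z$, which would force $W$ ∗→ $Z$. Thus $A\leftrightarrow Z$. Continuing along $\mathbf O$ gives $A\leftrightarrow T$, contrary to (a). □

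Call $X$ *open* if the PAG contains $X$ ∘–∘ $T$ ∘–∘ $Y$ for some $Y\ne X$ that is not adjacent to $X$. In that case either of $X,Y$ may be a parent of $T$, but not both.

**Lemma 5. The Openness Condition.** *If $X$ is not open, one of the identities 1 and 2 occurs in no DAG with the view. If $X$ is open, some DAG $G^*$ on at most $m^2$ nodes has the view and has $\mathbf O$ as a perfect block with outside parents $\mathbf\Pi$.*

*Proof.* Suppose $X$ is not open. If its PAG edge to $T$ is absent or has an arrowhead, the claim is immediate. Otherwise $X\in\mathbf O$, and every other neighbor of $T$ in $\mathbf O$ is adjacent to $X$ in the PAG. Let $G$ have the view and contain $T\to X$. We show that this edge is reversible.

Let $W\in\mathbf O$ be $T$ or a child of $T$. By Lemma 4, its parents outside $\mathbf O$ are exactly $\mathbf\Pi$. Its parents inside $\mathbf O$ form a clique of the PAG, since an unshielded collider would show arrowheads.

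Let $\mathbf K$ consist of $T$, $X$, and the children of $T$ that are parents of $X$. Since $\mathbf\Pi\subseteq Pa(T)$, the set $\mathbf K$ lies in the PAG clique $\mathbf Q=Fa(X)\cap\mathbf O$. By Lemma 4(a), $\mathbf K$ is complete in $G$. The same lemma shows that the nodes of $\mathbf Q\setminus\mathbf K$ are parents of $T$, and then of every node of $\mathbf K$.

Conversely, let $Z\in\mathbf O\setminus\mathbf K$ be a parent of some $W\in\mathbf K$. Then $Z$ is adjacent to $T$, because either $W=T$ or both are parents of $W$. So $Z$ is adjacent to $X$ in the PAG. As an ancestor of $X$, it lies in $\mathbf Q$ by Lemma 4(a). Thus $\mathbf K$ is a complete block, and Lemma 1 makes $T\to X$ reversible.

Now suppose $X$ is open. Take the MAG given by F5 and replace its bidirected edges by new common parents. The resulting DAG $G^*$ has the required separations over $\mathbf M$, and the required block by Lemma 4(b).

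A child of $T$ in $G^*$ either lies in $\mathbf O$ or is a child of $T$ in every DAG with the view. In both cases Lemma 4 shows that it meets no bidirected edge. So the blanket of $T$ in $G^*$ lies in $\mathbf M$. It therefore consists of those $Z\in\mathbf M$ that are d-connected to $T$ given $\mathbf M\setminus\{Z,T\}$, and this set is $\mathbf M\setminus\{T\}$. □

The next lemma locates the edges that can affect an orientation. It follows a chain of last parents, a device from Chickering's edge-labeling algorithm [2].

**Lemma 6.** *Let $D^+$ result from adding $u\to v$ to a DAG $D^-$ that contains $U\to W$. Suppose $U\to W$ is reversible in exactly one of the two DAGs, and $u,v\notin Fa(W)$. Then in $D^+$ each of $u,v$ is joined to $U$ by a path whose nodes, other than $U$, lie in $An(W)\setminus Fa(W)$.*

*Proof.* Work in the DAG where the edge is reversible, and let $\mathbf C$ be its component from F3. Fix a topological order. Put $w_0=W$, and let $w_{i+1}$ be the last parent of $w_i$ in $\mathbf C$, for as long as one exists. Since $\mathbf C$ is a perfect block,
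$$Pa(w_i)\subseteq Fa(w_{i+1}).\tag{1}$$
Hence every parent of $w_i$ in $\mathbf C$ is some $w_j$ with $j>i$, and it is a parent of all of $w_i,\dots,w_{j-1}$. In particular, $U=w_k$ for some $k$.

Let $\ell\ge k$ be least with $Pa(w_\ell)\subseteq Pa(W)$. It exists because the last node of the chain qualifies. Put $\mathbf K=\{w_0,\dots,w_\ell\}$. By (1), the sets $Pa(w_i)\setminus\mathbf K$ increase with $i\le\ell$, and the last is contained in the first. So $\mathbf K$ is a perfect block.

If $v\notin\mathbf K$, then $\mathbf K$ is a perfect block of both DAGs. The edge would then be reversible in both, by F2 and Lemma 1. Thus $v=w_j$ for some $j\le\ell$ other than $0$ and $k$.

If $j<k$, then $U\to v$ is the required path. If $j>k$, note that each $w_i$ with $k\le i<\ell$ has a parent outside $Pa(W)$, which must lie in $\mathbf C$. Follow such parents from $w_k$ until the index is at least $j$. The node reached is $v$ or a parent of $v$, which gives the path for $v$. The edge $u\to v$ then gives one for $u$. □

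**Case Study.** Let $\mathbf{MB}_T=\{X,Y\}$, with $X$ and $Y$ dependent but independent given $T$. This is condition C3 of [5], and $X$ is open. Start with $a\to X\leftarrow b$, the path $X\to T\to Y\to a'$, and an isolated node $b'$. Here $X$ is a direct cause of $T$. Adding $a\to b$ makes the DAG perfect, so we may reorient it away from $a'$. Adding $b'\to Y$ now makes $X$ a direct effect of $T$. The view never changes.

**Theorem 2. The Dichotomy for a Known Blanket.** *Let $\mathcal G$ be the class of DAGs on $n$ nodes with a given view. If $X$ is not open, then $\rho(\mathcal G)=0$. If $X$ is open, then*
$$n^2/8-O(m^2n)\le\rho(\mathcal G)\le n^2/8+mn .$$

*Proof.* The first claim follows from Lemma 5. Assume that $X$ is open, with partner $Y$.

*Lower bound.* We may assume $n\ge m^2$. Put $g=\lfloor(n-m^2)/2\rfloor$, and pad $G^*$ with isolated nodes to size $n-2g$. Add sets $\mathbf L$ and $\mathbf R$ of $g$ nodes each, all with parent set $\mathbf\Pi$. By Lemma 1 we may work inside the block $\mathbf O\cup\mathbf L\cup\mathbf R$.

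Grow a clique from $\{X\}$ by absorbing the nodes of $\mathbf L$ one at a time. The $j$th node needs $j$ edges. If $j$ is odd, give it one edge without a switch. Add the remaining edges by $\lfloor j/2\rfloor$ switches as in a single move, always acquiring the edge to $X$ last. By F2, this clique can come first in the order for each switch.

Each pivot is $X$ or a parent of $X$ that is not adjacent to $T$. In both cases $X\to T$ is compelled. This gives $\sum_{j\le g}\lfloor j/2\rfloor=\lfloor g^2/4\rfloor$ switches.

Do the same with $Y$ and $\mathbf R$. Those switches compel $Y\to T$, and hence $T\to X$, since $X$ and $Y$ are not adjacent. Alternating the two constructions gives $2\lfloor g^2/4\rfloor-1$ reversals.

Between switches the block can be oriented with $T$ first. Then no node of $\mathbf L\cup\mathbf R$ is a child of $T$ or a parent of a node of $G^*$, so the view is that of $G^*$. The middle DAG of each switch lies between two such DAGs and has the same view.

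*Upper bound.* Refine an alternating chain with $r$ reversals by F1. All intermediate DAGs have the view, and there are at least $r$ cause steps and at least $r$ effect steps. Discard the at most $mn$ steps whose added edge meets $\mathbf M$. Let $\mathbf V_1$ and $\mathbf V_2$ be the sets of endpoints of the remaining cause steps and effect steps. We claim that these sets are disjoint. One of them then has at most $n/2$ nodes, so $r\le n^2/8+mn$.

Suppose $z$ lies in both. Let $D\le D'$ be the DAGs just after the two steps. Name the nodes so that $\{U,W\}=\{X,T\}$, with $U\to W$ in $D$ and $W\to U$ in $D'$. The sets $Fa_D(W)$ and $Fa_{D'}(U)$ lie in $\mathbf M$, so Lemma 6 applies to both steps.

Put $\mathbf Z=Pa_{D'}(U)$, which contains $W$. In $D'$, the node $z$ is an ancestor of $U$ outside $Fa(U)$, so $\mathbf Z$ separates $z$ from $U$. Also, every node of $\mathbf Z\setminus\{W\}$ is adjacent to $W$ in $D'$, because $W\to U$ is reversible just before or just after that step.

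In $D$, Lemma 6 gives a path from $z$ to $U$ through $An(W)\setminus Fa(W)$. Suppose that a node $y$ of this path lies in $\mathbf Z$. Then $y\in\mathbf M$, and $Pa_D(W)$ separates $y$ from $W$. This separation belongs to the view, which contradicts the adjacency of $y$ and $W$ in $D'$.

So the path avoids $\mathbf Z$, and all its colliders are ancestors of $W\in\mathbf Z$. It is therefore active given $\mathbf Z$ in $D$, contradicting $D\le D'$. □

### 3.1 Sparse networks

Quadratically many reversals do not require isolated variables at the start. Let $G$ be any DAG in which $X$ and $T$ are adjacent and all blankets have size at most $\Delta$. A greedy choice gives a set $\mathbf K\supseteq\{X,T\}$ of at least $n/(\Delta+1)$ nodes that spans no moral edge except the one between $X$ and $T$.

Make the other nodes a complete set of common parents of $\mathbf K$. The result is a perfect DAG whose skeleton contains the moral graph of $G$, so it lies above $G$ by F2. When $|\mathbf K|\ge8$, Theorem 1 and Lemma 1 give a chain above $G$ with $\Omega(n^2/\Delta^2)$ reversals.

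The count is smaller if every DAG in the class has in-degree at most $d$. For even $d\le n$,
$$d\lfloor (n-d)/2\rfloor-1\le\rho\le dn/2 .$$
The upper bound counts edges as in Theorem 1. For the lower bound, keep a fixed core of size $d$. Let the other nodes, half on each side, take the whole core by single moves without joining it.

## 4 Learning from Samples

We consider either distributions on fixed finite state spaces, each of size at least two, or nondegenerate zero-mean Gaussians. Let $\mathcal P(G)$ be those that are Markov to $G$. The faithful ones are dense in $\mathcal P(G)$ [10, 15].

A *learner* maps each finite i.i.d. sample to an identity of $X$. It is *consistent on $\mathcal G$* if its probability of being correct tends to one under every distribution faithful to a member of $\mathcal G$. It *reverses $r$ times* on a growing sample if its outputs at some $r+1$ increasing sample sizes alternate between 1 and 2.

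Part (a) below is the argument of Kelly and Mayo-Wilson [8], applied to our chains. Part (b) follows the approach of Genin and Kelly [6], who control retractions by testing closed hypotheses.

**Theorem 3. The Optimal Number of Reversals.** *Let $\mathcal G$ be a class of DAGs on $n$ nodes, and let $\delta>0$.*

*(a) If $\rho(\mathcal G)\ge1$, then for every consistent learner there is a distribution, faithful to a member of $\mathcal G$, under which it reverses $\rho(\mathcal G)$ times with probability at least $1-\delta$.*

*(b) Some consistent learner reverses at most $\rho(\mathcal G)$ times, with probability at least $1-\delta$, under every distribution faithful to a member of $\mathcal G$.*

*Proof.* (a) Take a longest alternating chain $G_0\le\dots\le G_r$ and a distribution $P_0$ faithful to $G_0$. At some sample size $N_0$, the learner outputs the identity in $G_0$ with probability above $1-\delta/(r+1)$. This inequality persists in a total variation neighborhood of $P_0$.

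Since $P_0\in\mathcal P(G_1)$, that neighborhood contains a distribution $P_1$ faithful to $G_1$. Choose $N_1>N_0$ for $P_1$, and continue within all earlier neighborhoods. A union bound under $P_r$ proves the claim.

(b) Let $\theta(P)$ be the vector of cell probabilities in the discrete case. In the Gaussian case, let it list the probabilities $P(ZZ'>0)$ over pairs of variables. These determine the correlations continuously. Conditional independence is a closed condition, so $\theta(P)$ has positive sup-norm distance from $\theta(\mathcal P(G))$ whenever $P\notin\mathcal P(G)$.

By Hoeffding's inequality, there are sample sizes $N_1<N_2<\cdots$, independent of $P$, at which the empirical vector $\hat\theta_s$ has error at most $2^{-s}/3$ except with probability $\delta2^{-s}$. At stage $s$, call $G\in\mathcal G$ a *candidate* if $\hat\theta_s$ is within $2^{-s}$ of $\theta(\mathcal P(G))$.

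For $i=1,2$, let $h_i$ be the largest number of DAGs in an alternating chain in $\mathcal G$ whose first member gives identity $i$ and is $\ge$ some candidate. Put $h_i=0$ if there is no such chain. Let $j$ be the identity in a candidate with the fewest edges. The learner outputs $j$, except that it outputs 3 if there is no candidate, or if $j\in\{1,2\}$ and $h_j\le h_{3-j}$. It starts with output 3 and updates only at these stages.

Let $P$ be faithful to $G$. By the Borel–Cantelli lemma, the candidates are eventually exactly the members $H\ge G$ of $\mathcal G$. By F1, those with the fewest edges are equivalent to $G$. If $G$ gives identity $j\in\{1,2\}$, it can be put in front of any chain counted by $h_{3-j}$, so $h_j>h_{3-j}$. Hence the learner is consistent.

With probability at least $1-\delta$, every stage meets its error bound. A DAG rejected at stage $s$ then has true distance greater than $\tfrac23 2^{-s}$. At a stage $t>s$, its empirical distance exceeds $\tfrac23 2^{-s}-\tfrac13 2^{-t}\ge2^{-t}$, so it stays rejected. Thus $h_1$ and $h_2$ never increase, and each reversal strictly lowers $\max(h_1,h_2)$. This maximum lies between 1 and $\rho(\mathcal G)+1$ whenever the output is 1 or 2. □

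The lower bound for an open neighbor survives even with unlimited data on the blanket.

**Theorem 4. Reversals with a Fixed Local Distribution.** *Consider Gaussian data and the chain constructed in Theorem 2. For almost every $Q\in\mathcal P(G^*)$, its reversals can be forced using only distributions whose marginal on the nodes of $G^*$ is $Q$. In particular, the learner may be told the joint distribution of $T$ and $\mathbf{MB}_T$.*

*Proof.* Let $H$ be a DAG of the chain. It suffices to show, for almost every $Q$, that $\mathcal P(H)$ has members with marginal $Q$ and that the faithful ones are dense among them. The proof of Theorem 3(a) then applies.

Given $P\in\mathcal P(H)$, define $P^Q$ as follows. Draw the nodes of $G^*$ from $Q$. Let $\tilde X=\alpha X+\beta^\top\mathbf\Pi$, where $\alpha>0$ and $\beta$ are chosen so that $\tilde X$ has the conditional law given $\mathbf\Pi$ that $X$ has under $P$. Draw $\mathbf L$ from its conditional law under $P$ given $(X,\mathbf\Pi)$, evaluated at $(\tilde X,\mathbf\Pi)$. Treat $Y$ and $\mathbf R$ in the same way.

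Suppose the pivot of $H$ is on the side of $X$; the other case is symmetric. Then $Q$ factorizes according to the restriction of $H$ to the nodes of $G^*$, in which $Pa(X)=\mathbf\Pi$. The laws of $(\mathbf L,\tilde X)$ given $\mathbf\Pi$, and of $\mathbf R$ given $(\tilde Y,\mathbf\Pi)$, factorize as they do under $P$. Each of their factors already involves $\mathbf\Pi$, so changing variables back to $X,Y$ preserves the factorization. Thus $P^Q\in\mathcal P(H)$.

Under $P$, the sets $\mathbf L$ and $\mathbf R$ depend on the other nodes only through $(X,\mathbf\Pi)$ and $(Y,\mathbf\Pi)$. So $P^Q=P$ whenever $P$ already has marginal $Q$.

Let $f(P,Q)$ be the product of all partial covariances of $P^Q$ that $H$ does not force to vanish. This is a real-analytic function of the edge weights and error variances of $P$ and $Q$. It is nonzero when $P$ is faithful and $Q$ is its marginal. Hence, for almost every $Q$, the function $f(\cdot,Q)$ is not identically zero, and so it is nonzero on a dense set. Perturbing $P$ into this set and applying the continuous map $P\mapsto P^Q$ proves the claim. □

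## 5 Conclusion

We determined how often the verdict on one neighbor of a target must be reversed. The optimal number is $\lfloor(n-3)(n+2)/4\rfloor$ for $n\ge8$. Knowing the blanket and its independence relations either excludes one verdict or, asymptotically, only halves this number. The unresolved pairs that send a local algorithm beyond the blanket therefore cannot be stabilized by better blanket discovery alone.

These are worst-case results. They rely on progressively weaker dependencies, and the sample sizes at which reversals occur depend on the learner and may be very large. The optimal learner of Section 4 searches over all DAGs in the class. Finding an efficient one, and bounding the number of reversals up to a given sample size, remain open.
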